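\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Conv}{\textsf{Conv}}
\begin{document}

\title{The sharp semidefinite approximation ratio for convex quadratic maximization with block constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the maximization of a positive semidefinite quadratic form over a product of arbitrary compact subsets of $\R^d$. This covers complex quadratic programs with such an objective whose modulus, phase difference and quadratic constraints act inside disjoint groups of variables. For every $d\ge3$, we prove that the semidefinite relaxation which convexifies the first two moments of each block has worst-case ratio exactly
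\[
\rho_d=\frac{d+1}{d^2}\Big(\E\max_{1\le j\le d+1}g_j\Big)^2,
\]
where the $g_j$ are independent standard Gaussians. The worst block is the regular simplex. A randomized rounding attains this ratio, in polynomial time when the blocks are given as finite lists, and any larger constant is NP-hard to achieve. The same formula at $d=1$ is Nesterov's constant $2/\pi$. The main tool is a sharp lower bound on the mean width of a set in terms of the covariance of any distribution on it. This bound holds in every dimension, with no assumption on the position of the set.
\keywords{Quadratic optimization \and Semidefinite relaxation \and Approximation threshold \and Phase difference constraint \and Brascamp--Lieb inequality}
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{BQP}\tag{BQP}
\begin{aligned}
\max~&x^TQx\\
\textrm{s.t.}~&x=(x_1,\dots,x_n),\quad x_i\in\mathcal S_i,~i=1,\dots,n,
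\end{aligned}
\end{equation}
where $Q\succeq0$ and the \emph{blocks} $\mathcal S_i\subset\R^d$ are nonempty and compact. The blocks need not be convex, symmetric or alike. A block may be a single point, so every objective $\|Bx+b\|^2$ is included.

Our starting point is the model of Xu, Lu, Deng and Liu \cite{Xu}, which is motivated by waveform design, beamforming and power flow. We take it in maximization form, with a reference variable:
\begin{equation}\label{CQP}\tag{CQP}
\begin{aligned}
\max~&x^\dag Q_0x\\
\textrm{s.t.}~&x^\dag Q_tx\le b_t,\quad l_i\le|x_i|\le u_i,\quad \arg(x_ix_j^\dag)\in\mathcal A_{ij},\quad x_0=1.
\end{aligned}
\end{equation}
Here $x$ is complex, $Q_0\succeq0$, the $Q_t$ are Hermitian, and the phase sets are closed. A phase constraint is deemed satisfied when $x_ix_j^\dag=0$. We say that \eqref{CQP} has \emph{group size} $q$ if the variables other than $x_0$ split into groups of at most $q$, so that each constraint involves only one group and possibly $x_0$. A feasible problem of this kind is an instance of \eqref{BQP} with $d=2q$. A second example, with $d=k-1$, is the \emph{$k$-label problem}: choose one vector from each of $n$ lists of $k$ vectors so that the sum has the largest squared length.

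Sharp ratios have been found for special blocks. For $\{\pm1\}$ the ratio is $2/\pi$ \cite{Rietz,Nesterov}, and for Hermitian forms over the unit circle it is $\pi/4$ \cite{Zhang,So}. Both are NP-hard to improve \cite{BRS}. For the $M$th roots of unity, $M\ge3$, the ratio $(M\sin(\pi/M))^2/(4\pi)$ is achievable \cite{Zhang,So}. Orthogonal and unitary blocks are treated in \cite{BKS}, and $k$-label problems with a Kronecker product objective in \cite{KN}. These results rely on the symmetry of the blocks or the structure of $Q$. Under the Unique Games Conjecture, a generic semidefinite relaxation is optimal for constraint satisfaction problems \cite{Raghavendra}, but that theorem does not evaluate the ratio.

Xu et al.\ tighten the classical relaxation by describing the convex hull of the lifted feasible set of a pair of variables. They close by asking whether such tightening improves the provable approximation ratio. We study the general form of this question: if every block is convexified exactly, what ratio is guaranteed, and can any efficient method do better? Put
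\begin{equation}\label{rho}
\alpha_d=\frac{\sqrt{d+1}}{d}\,\E\max_{1\le j\le d+1}g_j,\qquad \rho_d=\alpha_d^2 .
\end{equation}
Our results are as follows.
\begin{itemize}
\item On the geometric side, let $K\subset\R^d$ be compact, let $Y$ be a random point of $K$, and let $G$ be a standard Gaussian vector. For every $d\ge1$ we prove
\[
\E\max_{y\in K}\langle y,G\rangle\ \ge\ \alpha_d\,\tr\big(\Cov(Y)^{1/2}\big),
\]
with equality for the regular simplex (Theorem \ref{centered}). For $d\ge3$ we prove a version with an arbitrary linear term and the same constant (Theorem \ref{shifted}).
\item On the algorithmic side, for $d\ge3$ the relaxation with exact block hulls has ratio $\rho_d$ (Theorems \ref{main} and \ref{gap}), and a larger ratio is NP-hard to achieve (Theorem \ref{hard}). This determines the approximation threshold of the $k$-label problem for all $k\ge4$. It also determines that of \eqref{CQP} for all group sizes $q\ge2$, when the feasible configurations of each group are listed.
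\end{itemize}
Convexity of the objective and the absence of constraints between blocks are assumed throughout. Our treatment of the linear term does not reach $d=2$; for planar blocks Theorem \ref{main} gives only $\rho_3$.

The closest geometric result is due to Schmuckenschl\"ager \cite{Schmuck}, following Ball \cite{Ball} and Barthe \cite{Barthe}: among bodies whose L\"owner ellipsoid is the unit ball, the regular simplex has the least mean width. That is the case of our inequality in which $Y$ is centered, lies on a sphere, and has scalar covariance. In optimization the covariance is dictated by $Q$ and cannot be normalized. We handle it by applying the Brascamp--Lieb inequality once for each spectral layer of the covariance, and then comparing the resulting one-dimensional distributions by a maximum principle. The lift to one more dimension is Ball's. The comparison is in the spirit of \cite{KPP,BL}, and the Cauchy--Schwarz analysis of the rounding follows \cite{Rietz,AN}.

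Section 2 gives the relaxation and the rounding. Section 3 proves the geometric inequality, and Section 4 adds the linear term. Section 5 proves optimality and compares the result with existing ones.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The letters $g$ and $G$, with or without subscripts, denote standard Gaussian scalars and vectors. The support function of $K$ is $h_K(v)=\max_{y\in K}\langle y,v\rangle$. We put $A\cdot B=\tr(A^TB)$, and $\|A\|$ is the operator norm.

\section{A block semidefinite relaxation}

Lifting $x$ to $X=xx^T$, with diagonal blocks $X_{ii}\in\R^{d\times d}$, leads to
\begin{equation}\label{BSDP}\tag{BSDP}
\begin{aligned}
\max~&Q\cdot X\\
\textrm{s.t.}~&(m_i,X_{ii})\in\Conv\{(y,yy^T)\mid y\in\mathcal S_i\},~i=1,\dots,n,\\
&X\succeq mm^T.
\end{aligned}
\end{equation}
Fix $d$ and abbreviate $\alpha=\alpha_d$, $\rho=\rho_d$. Let $\xi$ be a random variable with
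\[
\mathbb P(\xi=1/\alpha)=\rho,\qquad \mathbb P(\xi=0)=1-\rho,
\]
independent of everything else. Then $\E\xi=\alpha$ and $\E\xi^2=1$. A feasible pair $(m,X)$ is rounded in two steps.
\begin{enumerate}
\item Draw $\zeta\sim N(0,X-mm^T)$ and set $z=\xi m+\zeta$.
\item For each $i$, let $\hat x_i$ maximize $\langle y,(Qz)_i\rangle$ over $y\in\mathcal S_i$.
\end{enumerate}
The analysis reduces to an inequality about a single block.

\begin{proposition}\label{reduce}
Suppose that for every compact $K\subset\R^d$, every $K$-valued random vector $Y$ and every $\psi\in\R^d$,
\begin{equation}\label{key}
\E\,h_K(G+\xi\psi)\ \ge\ \alpha\Big(\langle\psi,\E Y\rangle+\tr\big(\Cov(Y)^{1/2}\big)\Big).
\end{equation}
Then $\E\,\hat x^TQ\hat x\ge\rho\,Q\cdot X$.
\end{proposition}
\begin{proof}
Fix $i$. There is an $\mathcal S_i$-valued $Y_i$ with mean $m_i$ and the same covariance as $\zeta_i$. Let $C$ be the covariance of $(Q\zeta)_i$. If $C\succ0$, write $(Q\zeta)_i=C^{1/2}G$. The Cauchy--Schwarz inequality, in an eigenbasis of $\Cov(C^{1/2}\zeta_i)$, gives
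\[
\E\langle(Q\zeta)_i,\zeta_i\rangle=\E\langle G,C^{1/2}\zeta_i\rangle\le\tr\big(\Cov(C^{1/2}Y_i)^{1/2}\big).
\]
Apply \eqref{key} with $K=C^{1/2}\mathcal S_i$, $Y=C^{1/2}Y_i$ and $\psi=C^{-1/2}(Qm)_i$. This gives
\[
\E\langle\hat x_i,(Qz)_i\rangle\ge\alpha\big(\langle(Qm)_i,m_i\rangle+\E\langle(Q\zeta)_i,\zeta_i\rangle\big).
\]
If $C$ is singular, add a small independent Gaussian vector to $(Q\zeta)_i$ and pass to the limit. Summing over $i$ yields $\E\,\hat x^TQz\ge\alpha\,Q\cdot X$. Since $\E\,z^TQz=Q\cdot X$ and $Q\succeq0$, the Cauchy--Schwarz inequality completes the proof.
\qed
\end{proof}

\begin{remark}
For finite blocks, \eqref{BSDP} is an explicit semidefinite program of polynomial size. An infinite block can be replaced by a finite subset $\mathcal S_i'$ such that
\[
\mathcal S_i\subseteq c_i+(1+\epsilon)(\Conv(\mathcal S_i')-c_i)\quad\text{for some }c_i\in\Conv(\mathcal S_i').
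\]
By the triangle inequality for $\|Q^{1/2}x\|$, this changes the optimum by a factor of at most $(1+2\epsilon)^2$. A fine net, taken in John position, gives such a subset with size depending only on $d$ and $\epsilon$. The method runs in polynomial time whenever these subsets can be computed.
\end{remark}

\section{A Gaussian inequality for the regular simplex}

\subsection{Interpolating the constant}

Define $H:(0,\infty)\to(0,\infty)$ by $H(s)=\varphi(t)/\Phi(t)$, where $s=-\log\Phi(t)$. For real $\nu\ge1$ put
\[
\omega(\nu)=\sqrt\nu\int_0^\infty e^{-s}H(s/\nu)\,ds,\qquad M(\nu)=\int_\R t\,d\big(\Phi(t)^\nu\big).
\]
Integration by parts gives $M(\nu)=(\nu-1)\int(\varphi/\Phi)\,d(\Phi^\nu)$. Hence
\begin{equation}\label{omegaM}
\omega(\nu)=\frac{\sqrt\nu}{\nu-1}M(\nu)\quad(\nu>1),\qquad \alpha_d=\omega(d+1).
\end{equation}

\begin{lemma}\label{lemH}
We have $H'>0$ and $H''=H'-1/H\le0$. Moreover, $u\mapsto\log H(e^u)$ is concave.
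\end{lemma}
\begin{proof}
Let $J_0=\Phi(t)$, $J_j=\E(t-g)_+^j$ and $\mu_j=J_j/J_{j-1}>0$ for $j\ge1$. Gaussian integration by parts and $dJ_j/dt=jJ_{j-1}$ give
\[
\mu_1=t+H,\qquad \mu_{j+1}=t+\frac j{\mu_j},\qquad \frac{d\mu_j}{dt}=\mu_j(\mu_{j+1}-\mu_j)=j+t\mu_j-\mu_j^2.
\]
From $ds/dt=-H$ and $dH/dt=-H\mu_1$ we get $H'=\mu_1$ and $H''=H'-1/H$. Thus $-HH''=\mu_1(\mu_2-\mu_1)$, which is nonnegative by Cauchy--Schwarz.

The last assertion says that $HH'\le s(H'^2-HH'')$, that is, $s\ge H/\mu_2$. The difference $s-H/\mu_2$ tends to $0$ as $t\to+\infty$. Its $t$-derivative is $HD/\mu_2$, where $D=\mu_1+\mu_3-2\mu_2$. So it suffices to prove $D\le0$. We have
\[
\frac{dD}{dt}=tD-(\mu_1^2+\mu_3^2-2\mu_2^2)\le D\Big(t-\mu_2-\frac{\mu_1+\mu_3}2\Big),
\]
and the last factor is negative because $\mu_2>t$. If $D(t_0)>0$, it follows that $D\ge D(t_0)$ on $(-\infty,t_0]$. But $\mu_{j+1}>0$ gives $\mu_j<j/|t|$ for $t<0$, so $D\to0$ as $t\to-\infty$. This is a contradiction.
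\qed
\end{proof}

A dot will denote the derivative with respect to $L=\log\nu$. Set $\varepsilon=-\dot\omega/\omega$, so that
\begin{equation}\label{second}
\nu\omega'=-\varepsilon\omega,\qquad \nu^2\omega''=\omega(\varepsilon+\varepsilon^2-\dot\varepsilon).
\end{equation}

\begin{lemma}\label{lemomega}
On $[1,\infty)$ we have $0\le\dot\varepsilon\le1/12$, and $\omega$ is decreasing and convex. Also $0.228\le\varepsilon(4)\le0.241$.
\end{lemma}
\begin{proof}
We can write $\omega=e^{L/2}\int_\R e^{u-e^u}H(e^{u-L})\,du$. By Lemma \ref{lemH} the integrand is log-concave in $(u,L)$. Pr\'ekopa's theorem \cite{Prekopa}, that marginals of log-concave functions are log-concave, gives $\dot\varepsilon\ge0$.

Next, $M(\nu)=\int_0^\infty e^{-s}\Phi^{-1}(e^{-s/\nu})\,ds$, so
\[
\dot M=\int_0^\infty e^{-s}\frac{se^{-L}}{H(se^{-L})}\,ds.
\]
By Lemma \ref{lemH} this is a mixture of log-convex functions of $L$, hence log-convex. Since $M(1)=0$, the function $M/L=\int_0^1\dot M(e^{vL})\,dv$ is log-convex in $L$ too. By \eqref{omegaM},
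\[
\omega=\frac ML\cdot\frac{L}{2\sinh(L/2)}=\frac ML\prod_{j\ge1}\Big(1+\frac{L^2}{4\pi^2j^2}\Big)^{-1}.
\]
The logarithm of the product has second derivative at least $-\sum_j1/(2\pi^2j^2)=-1/12$. Hence $\dot\varepsilon\le1/12$.

The classical values $M(3)=3/(2\sqrt\pi)$ and $M(4)=6\pi^{-3/2}\arctan\sqrt2$ give
\[
\omega(3)=0.73290\ldots,\qquad \omega(4)=0.68625\ldots.
\]
So the mean of $\varepsilon$ over $\log3\le L\le\log4$ is $0.2286\ldots$. By the bounds on $\dot\varepsilon$, the value $\varepsilon(4)$ exceeds this mean by an amount between $0$ and $\frac1{24}\log\frac43<0.012$. Finally, $\varepsilon\ge0.228-\frac1{12}\log4>0.11$ on $[1,\infty)$, and \eqref{second} shows that $\omega'<0<\omega''$.
\qed
\end{proof}

\subsection{A layered Brascamp--Lieb inequality}

We use the geometric Brascamp--Lieb inequality \cite{Ball} in its Gaussian form. If unit vectors $u_j$ and weights $c_j>0$ satisfy $\sum_jc_ju_ju_j^T=I$, then for measurable $f_j\ge0$,
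\begin{equation}\label{BLineq}
\E\prod_jf_j(\langle u_j,G\rangle)^{c_j}\le\prod_j\big(\E f_j(g)\big)^{c_j}.
\end{equation}

\begin{theorem}\label{layer}
Let $z_j\in\R^d$, $b_j\in\R$ and $p_j>0$ be finitely many vectors and numbers with
\[
\sum_jp_j=1,\qquad\sum_jp_jz_j=0,\qquad\sum_jp_jz_jz_j^T=I.
\]
Then for every $T\succ0$,
\[
\E\max_j\big(\langle Tz_j,G\rangle+b_j\big)\ \ge\ \sum_jp_j\Big(b_j+\omega(1+|z_j|^2)\,z_j^TTz_j\Big).
\]
\end{theorem}
\begin{proof}
Let $\tau_1<\dots<\tau_R$ be the distinct eigenvalues of $T^2$, and put $\tau_0=0$. Let $\Pi_l$ project onto the eigenspaces with eigenvalue at least $\tau_l$. Then $\Pi_1=I$ and
\begin{equation}\label{layers}
T^2=\sum_l(\tau_l-\tau_{l-1})\Pi_l,\qquad T=\sum_l(\sqrt{\tau_l}-\sqrt{\tau_{l-1}})\Pi_l.
\end{equation}
Put $a_{jl}=1+|\Pi_lz_j|^2$. Define distribution functions $U_j(\tau,\cdot)$ by $U_j(0,r)=\mathbf 1_{r\ge0}$ and, for $\tau_{l-1}<\tau\le\tau_l$,
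\begin{equation}\label{recursion}
U_j(\tau,r)=\Big(\E\,U_j\big(\tau_{l-1},\,r-\sqrt{a_{jl}(\tau-\tau_{l-1})}\,g\big)^{1/a_{jl}}\Big)^{a_{jl}}.
\end{equation}

\emph{Step 1: reduction to one dimension.} Take independent $G_l$ and $g_l$, and set
\[
N_j=\sum_l\sqrt{\tau_l-\tau_{l-1}}\,\big(\langle\Pi_lz_j,G_l\rangle+g_l\big).
\]
By \eqref{layers}, the family $(N_j)$ has the law of $(\langle Tz_j,G\rangle)$ plus a centered term common to all $j$. That term does not change the expected maximum.

For each $l$, the vectors $v_j=(\Pi_lz_j,1)$ satisfy $\sum_jp_jv_jv_j^T=I$ on $\operatorname{range}(\Pi_l)\oplus\R$. So \eqref{BLineq} applies with $u_j=v_j/\sqrt{a_{jl}}$ and $c_j=p_ja_{jl}$. We use it to integrate out $(G_l,g_l)$ for $l=1,\dots,R$ in turn. By \eqref{recursion} and the arithmetic--geometric mean inequality,
\[
\mathbb P\big(\max_j(N_j+b_j)\le r\big)\le\prod_jU_j(\tau_R,r-b_j)^{p_j}\le\sum_jp_jU_j(\tau_R,r-b_j).
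\]
It therefore suffices to show that $U_j(\tau_R,\cdot)$ has mean at least $\omega(\nu)z_j^TTz_j$, where $\nu=1+|z_j|^2$. We fix $j$ and drop it from the notation. Primes on $U$, $V$ and $D$ below denote derivatives in $r$.

\emph{Step 2: a lower bound on the slope.} Put $\eta(\tau,s)=\sqrt{\nu/\tau}\,H(s/\nu)$. We claim that
\begin{equation}\label{slope}
U'/U\ \ge\ \eta(\tau,-\log U)\qquad(0<\tau\le\tau_R).
\end{equation}
For $\tau\le\tau_1$ we have $U=\Phi(r/\sqrt{\nu\tau})^\nu$, and equality holds. Consider a later interval $[\tau_{l-1},\tau_l]$, assume \eqref{slope} at its left end, and let $a=a_{jl}\le\nu$. The function $V=U^{1/a}$ takes values in $(0,1)$ and solves $V_\tau=\frac a2V''$. The claim says that $D\ge0$, where
\[
D=V'-F(\tau,V),\qquad F(\tau,v)=\frac va\,\eta(\tau,-a\log v).
\]
By Lemma \ref{lemH}, $\eta_s>0$, $\eta_{ss}\le0$ and $\nu\eta_{ss}-\eta_s=-1/(\tau\eta)$. Since $a\le\nu$,
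\[
F_{vv}=\frac{a\eta_{ss}-\eta_s}{v}\le0,\qquad
\frac a2F^2F_{vv}=\frac{v\eta^2}{2a}(a\eta_{ss}-\eta_s)\ge-\frac{v\eta}{2a\tau}=F_\tau.
\]
At a point where $D<0$ we have $0\le V'<F$, and so
\begin{equation}\label{super}
D_\tau-\frac a2D''=-F_\tau+\frac a2F_{vv}V'^2\ge-F_\tau+\frac a2F_{vv}F^2\ge0.
\end{equation}
Also $F\to0$ as $v\to0$ or $v\to1$. Hence $\liminf_{|r|\to\infty}D\ge0$, uniformly on the interval. If $D$ took a negative value, then for small $\delta>0$ the function $D+\delta(\tau-\tau_{l-1})$ would attain a negative minimum at some $\tau>\tau_{l-1}$. There $D<0$, $D_\tau\le-\delta$ and $D''\ge0$, contradicting \eqref{super}. This proves \eqref{slope}.

\emph{Step 3: the mean.} Let $\bar r(\tau)=\int(\mathbf 1_{r>0}-U)\,dr$ be the mean of $U(\tau,\cdot)$. Gaussian tail bounds are preserved by \eqref{recursion}, so $\bar r$ is continuous, and we may differentiate and integrate by parts. Inside the $l$th interval,
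\[
\frac{d\bar r}{d\tau}=-\frac{a^2}2\int V^{a-1}V''\,dr=\frac{a-1}2\int\frac{U'^2}{U}\,dr
\ge\frac{a-1}2\int_0^\infty\eta(\tau,s)e^{-s}ds=\frac{(a-1)\,\omega(\nu)}{2\sqrt\tau}.
\]
Here $a-1=z^T\Pi_lz$ and $\bar r(0)=0$. Integrating and using \eqref{layers} gives $\bar r(\tau_R)\ge\omega(\nu)z^TTz$.
\qed
\end{proof}

\subsection{The case without a linear term}

In proving \eqref{key} we may assume that $K$ is finite. Indeed, by Carath\'eodory's theorem $Y$ can be replaced by a finitely supported vector with the same first two moments, and $K$ by its support. We may also assume that $K$ affinely spans $\R^d$, by adding points arbitrarily close to $K$. Finally, we may take $Y$ to maximize the right side of \eqref{key}.

\begin{lemma}\label{kkt}
Let $K$ be finite and affinely spanning, and let $Y$ maximize $\langle\psi,\E Y\rangle+\tr(\Cov(Y)^{1/2})$ among $K$-valued random vectors. Put $m=\E Y$ and $T=\Cov(Y)^{1/2}$. Then $T\succ0$ and
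\[
(y-m)^TT^{-1}(y-m)+2\langle\psi,y-m\rangle\le\tr T\qquad(y\in K),
\]
with equality on the support of $Y$.
\end{lemma}
\begin{proof}
Move a fraction $\delta$ of the mass to $y$. The mean changes by $\delta v$, where $v=y-m$, and the covariance becomes $(1-\delta)(T^2+\delta vv^T)$. If $T$ is singular, choose $v$ outside its range. Then a zero eigenvalue grows to order $\delta$, and the objective gains order $\sqrt\delta$, which is impossible. So $T\succ0$, and the derivative of the objective at $\delta=0$ is $\langle\psi,v\rangle+\frac12(v^TT^{-1}v-\tr T)$. It is nonpositive for each $y$, and its average over $y=Y$ is zero.
\qed
\end{proof}

\begin{theorem}\label{centered}
For every $d\ge1$, every compact $K\subset\R^d$ and every $K$-valued $Y$,
\[
\E\,h_K(G)\ge\alpha_d\,\tr\big(\Cov(Y)^{1/2}\big).
\]
Equality holds when $K$ is a regular simplex and $Y$ is uniform on its vertices.
\end{theorem}
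\begin{proof}
Take $Y$ as in Lemma \ref{kkt} with $\psi=0$, and put $Z=T^{-1}(Y-m)$. Then $Z^TTZ=\tr T$ almost surely, and $\E(1+|Z|^2)=d+1$. Theorem \ref{layer} and the convexity of $\omega$ give
\[
\E\,h_K(G)\ge\tr T\cdot\E\,\omega(1+|Z|^2)\ge\omega(d+1)\tr T.
\]
For the centered regular simplex with $\Cov(Y)=I$, the vertices are at mutual distance $\sqrt{2(d+1)}$. Hence $\E h_K(G)=\sqrt{d+1}\,M(d+1)=\alpha_dd$.
\qed
\end{proof}

\section{The linear term and the approximation ratio}

When $\psi\ne0$, the quantity $Z^TTZ$ is no longer constant, and Jensen's inequality does not apply directly. We shall bound the loss by the entropy of $Z^TTZ$. That entropy can be large only if the unshifted problem has a correspondingly larger value, and the event $\xi=0$ collects this surplus. We first need a stronger form of the convexity of $\omega$.

\begin{lemma}\label{tangent}
Let $\beta=0.197$ and $k\ge4$. On $[1,\infty)$, the function $e^{-\omega(\nu)/\beta}$ lies below its tangent line at $\nu=k$.
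\end{lemma}
\begin{proof}
By \eqref{second}, $e^{-\omega/\beta}$ is concave exactly where $\varepsilon^2\omega/\beta\le\varepsilon+\varepsilon^2-\dot\varepsilon$. Since $\dot\varepsilon\le1/12$, a sufficient condition is
\begin{equation}\label{crit}
\omega e^{6\varepsilon^2}\le\beta\,\Theta(\varepsilon),\qquad
\Theta(\varepsilon):=e^{6\varepsilon^2}\Big(1+\frac1\varepsilon-\frac1{12\varepsilon^2}\Big).
\end{equation}
The function $\Theta$ is increasing on $(0,\infty)$. Indeed, with $y=1/\varepsilon$,
\[
e^{-6\varepsilon^2}\Theta'(\varepsilon)=12\varepsilon+\Big(\frac{y^3}6-y^2-y+12\Big),
\]
and the minimum of the cubic over $y>0$, at $y=2+\sqrt6$, exceeds $2$.

Write $\varepsilon_4=\varepsilon(4)\in[0.228,0.241]$. Then $1+1/\varepsilon_4-1/(12\varepsilon_4^2)>3.7$ and $3.7\beta>\omega(4)$, so \eqref{crit} holds at $\nu=4$. By Lemma \ref{lemomega}, $\varepsilon$ is nondecreasing and $\omega e^{6\varepsilon^2}$ is nonincreasing. Hence $e^{-\omega/\beta}$ is concave on $[4,\infty)$. Its tangent at $k$ therefore lies above its tangent at $4$ on $[1,4]$, and it remains to treat $k=4$ and $1\le\nu\le4$.

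On this interval Lemma \ref{lemomega} gives
\[
\omega(\nu)\ge\omega_0(\nu):=\omega(4)\exp\Big(-\varepsilon_4\log\frac\nu4-\frac1{24}\log^2\frac\nu4\Big),
\]
with the same value and slope at $\nu=4$. The function $\varepsilon_0=-\dot\omega_0/\omega_0$ is positive on $[1,4]$ and satisfies $\dot\varepsilon_0=1/12$. So criterion \eqref{crit} is exact for $\omega_0$, and its left side is constant. Thus $e^{-\omega_0/\beta}$ is concave, or first convex and then concave, on $[1,4]$. It suffices to check the tangent inequality at $\nu=1$. With $\gamma=\beta/\omega(4)=0.28706\ldots$, it reads
\[
\exp\Big(\varepsilon_4\log4-\frac{\log^24}{24}\Big)\ \ge\ 1-\gamma\log\Big(1-\frac{3\varepsilon_4}{4\gamma}\Big).
\]
At $\varepsilon_4=0.241$ the left side exceeds $1.289$ and the right side is below $1.286$. On $[0.228,0.241]$ the left side has derivative below $1.8$ and the right side has derivative above $1.8$. So the inequality holds throughout.
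\qed
\end{proof}

\begin{theorem}\label{shifted}
Inequality \eqref{key} holds for every $d\ge3$.
\end{theorem}
\begin{proof}
Take $K$, $Y$ and $T$ as in Lemma \ref{kkt}. A translation of $K$ changes both sides of \eqref{key} equally, because $\E\xi=\alpha$. So assume $\E Y=0$. Put
\[
Z=T^{-1}Y,\qquad \sigma=\tr T,\qquad N=1+|Z|^2,\qquad w=Z^TTZ/\sigma.
\]
Then $\E N=d+1$ and $\E w=1$. By Lemma \ref{kkt},
\begin{equation}\label{affine}
\sigma w=\sigma-2\langle T\psi,Z\rangle.
\end{equation}
Define $r$ by $\E h_K(G)=r\alpha\sigma$; Theorem \ref{centered} gives $r\ge1$. Applying Theorem \ref{layer} on the event $\xi=1/\alpha$, with offsets $b_j=\langle Tz_j,\psi\rangle/\alpha$ of mean zero, we obtain
\[
\E\,h_K(G+\xi\psi)\ge(1-\rho)r\alpha\sigma+\rho\sigma\,\E[\omega(N)w].
\]
Thus it suffices to prove
\begin{equation}\label{goal}
\E\big[(\alpha-\omega(N))\,w\big]\le\frac{1-\rho}{\alpha}(r-1).
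\end{equation}
Since $\alpha\le\omega(4)$, we have $(1-\rho)/\alpha>0.7709$. The left side of \eqref{goal} is at most $1$, so we may assume $r\le4$.

Apply Lemma \ref{kkt} again, now with no linear term. It gives $c\in\R^d$ and $A\succ0$, where $A^2$ is the covariance of a $K$-valued vector, such that
\begin{equation}\label{ellipsoid}
(y-c)^TA^{-1}(y-c)\le\sigma_*:=\tr A\qquad(y\in K).
\end{equation}
Put $\theta=\|A\|/\sigma_*$ and $\kappa=\max\{1,\theta/0.861\}$. Theorem \ref{centered} gives $\E h_K(G)\ge\alpha\sigma_*$. The width of $K$ along a top eigenvector of $A$ is at least $2\|A\|$, so also $\E h_K(G)\ge\sqrt{2/\pi}\,\|A\|$. Since $\alpha\le0.861\sqrt{2/\pi}$, these bounds give
\begin{equation}\label{rbound}
r\ge\kappa\,\sigma_*/\sigma.
\end{equation}

\emph{Step 1: the variance of $w$.} By \eqref{ellipsoid}, $\langle Y-c,Z\rangle^2\le\sigma_*Z^TAZ$. By \eqref{affine}, $\langle Y-c,Z\rangle=\sigma-\langle2T\psi+c,Z\rangle$. Taking expectations,
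\[
|2T\psi+c|^2\le\sigma_*^2-\sigma^2.
\]
Averaging \eqref{ellipsoid} over $y=Y$ gives $\tr(A^{-1}T^2)+c^TA^{-1}c\le\sigma_*$. By Cauchy--Schwarz, $\tr(A^{-1}T^2)\ge\sigma^2/\sigma_*$, and hence $|c|^2\le\theta(\sigma_*^2-\sigma^2)$. Now $(1+\sqrt\theta)^2\le3.72\kappa^2$, so \eqref{affine} and \eqref{rbound} yield
\begin{equation}\label{variance}
\Var w=\frac{|2T\psi|^2}{\sigma^2}\le(1+\sqrt\theta)^2\Big(\frac{\sigma_*^2}{\sigma^2}-1\Big)\le3.72\,(r^2-1).
\end{equation}

\emph{Step 2: the mean of $\sqrt w$.} Again by \eqref{ellipsoid},
\[
\tr(A^{-1/2}T^{3/2})=\E\big\langle A^{-1/2}(Y-c),T^{1/2}Z\big\rangle\le\sqrt{\sigma_*\sigma}\;\E\sqrt w.
\]
In an eigenbasis of $T$, Jensen's and H\"older's inequalities show that the left side is at least $\sum_iA_{ii}^{-1/2}T_{ii}^{3/2}\ge\sigma^{3/2}\sigma_*^{-1/2}$. Therefore
\begin{equation}\label{root}
\E\sqrt w\ge\sigma/\sigma_*\ge1/r.
\end{equation}

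\emph{Step 3: the entropy of $w$.} For $w\ge0$,
\[
w\log w\le(w-1)+\tfrac16(w-1)^2+\tfrac43(\sqrt w-1)^2.
\]
To see this, put $w=t^2$ and divide the difference of the two sides by $t^2$. The result vanishes at $t=1$ and has derivative $(t-1)^3(t+3)/(3t^3)$. With \eqref{variance} and \eqref{root}, we get for $1\le r\le4$
\[
\E[w\log w]\le(r-1)\Big(0.62(r+1)+\frac8{3r}\Big)\le3.91\,(r-1).
\]
The last step holds because the bracket is convex in $r$ and is below $3.91$ at both endpoints.

Finally, Lemma \ref{tangent} with $k=d+1=\E N$ gives $\E\,e^{(\alpha-\omega(N))/\beta}\le1$. Young's inequality $fw\le w\log w-w+e^f$, with $f=(\alpha-\omega(N))/\beta$, now yields
\[
\E\big[(\alpha-\omega(N))\,w\big]\le\beta\,\E[w\log w]\le0.7703\,(r-1).
\]
This proves \eqref{goal}.
\qed
\end{proof}

Proposition \ref{reduce} and Theorem \ref{shifted} give the main result.

\begin{theorem}\label{main}
Let $d\ge3$, $Q\succeq0$, and let $\mathcal S_1,\dots,\mathcal S_n\subset\R^d$ be nonempty and compact. For every feasible $(m,X)$ of \eqref{BSDP}, the rounded point satisfies
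\[
\E\,\hat x^TQ\hat x\ge\rho_d\,Q\cdot X.
\]
In particular, the optimal value of \eqref{BQP} is at least $\rho_d$ times that of \eqref{BSDP}.
\end{theorem}

\section{Optimality and comparisons with existing results}

\subsection{Tightness of the ratio}

\begin{theorem}\label{gap}
For every $d\ge1$ and $\epsilon>0$, there is an instance of \eqref{BQP} whose optimal value is at most $\rho_d+\epsilon$ times that of \eqref{BSDP}.
\end{theorem}
\begin{proof}
Let every block be the vertex set $\mathcal S$ of a centered regular simplex whose uniform law has covariance $I$. Take independent, uniformly random $d\times p$ matrices $V_1,\dots,V_n$ with orthonormal rows. Put
\[
Bx=\frac{\sqrt p}{nd}\sum_iV_i^Tx_i,\qquad Q=B^TB.
\]
The pair $m=0$, $X_{ij}=V_iV_j^T$ is feasible. Its value is $p(nd)^{-2}\tr\big((\sum_iV_i^TV_i)^2\big)\ge1$, since the sum has order $p$ and trace $nd$. On the other hand,
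\[
\max_x\|Bx\|=\max_{|u|=1}\frac1{nd}\sum_ih_{\mathcal S}(\sqrt p\,V_iu).
\]
Let $n\to\infty$ and then $p\to\infty$. By the uniform law of large numbers and the Gaussian limit of $\sqrt p\,V_1u$, this tends to $\E h_{\mathcal S}(G)/d=\alpha_d$.
\qed
\end{proof}

For hardness we use the reduction of Bri\"et, Regev and Saket from Smooth Label Cover. The next statement is established in the proof of their Theorem 3.1; see Theorem 2.1, equation (6) and Sections 3.2--3.3 of the arXiv version. For $a=(a_v)_{v\in\mathcal V}$, write $\|a\|^2=\E_v\|a_v\|_2^2$ with $v$ uniform.

\begin{lemma}[\cite{BRS}]\label{labelcover}
Let $\mathbb K\in\{\R,\mathbb C\}$ and let $\delta>0$ be small. There is an integer $\ell$ with the following property. Given a finite set $\mathcal V$ and a subspace $\mathcal H\subseteq(\mathbb K^\ell)^{\mathcal V}$ defined by integer linear equations, it is NP-hard to distinguish between these cases:
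\begin{itemize}
\item[(a)] some $a\in\mathcal H$ has every $a_v$ equal to a standard basis vector;
\item[(b)] for each unit vector $a\in\mathcal H$, at most $\delta^2|\mathcal V|$ indices $v$ satisfy both $\|a_v\|_2\le1/\delta$ and $\|a_v\|_\infty>\delta$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{hard}
For all fixed $d\ge1$ and $\epsilon>0$, it is NP-hard to approximate \eqref{BQP} with ratio $\rho_d+\epsilon$, even if every block is the vertex set of a regular simplex. For all fixed $q\ge1$, the same holds with ratio $\rho_{2q}+\epsilon$ for \eqref{CQP} with group size $q$ and $2q+1$ feasible configurations per group.
\end{theorem}
\begin{proof}
For the first claim, let $\mathbb K=\R$ and take $\mathcal S$ as in Theorem \ref{gap}. For the second, let $\mathbb K=\mathbb C$, $d=2q$ and
\[
\mathcal S=\{(\lambda,\lambda^2,\dots,\lambda^q)\mid\lambda^{2q+1}=1\}\subset\mathbb C^q.
\]
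This block is described by the constraints
\[
|x_i|=1,\qquad\arg(x_1x_0^\dag)\in\tfrac{2\pi}{2q+1}\mathbb Z,\qquad x_{i+1}x_i^\dag=x_1x_0^\dag\quad(1\le i<q),
\]
and each of the last equations amounts to four Hermitian quadratic inequalities. Distinct points of $\mathcal S$ have real inner product $-1/2$, so $\mathcal S$ is a regular simplex in $\R^{2q}$. A uniform $y\in\mathcal S$ satisfies $\E y=0$, $\E yy^\dag=I$ and $\E yy^T=0$.

In both cases let $R$ be the common length of the points of $\mathcal S$, and let $y=(y_1,\dots,y_\ell)$ be uniform on $\mathcal S^\ell$. For $c\in\mathbb K^\ell$, the sum $\sum_lc_ly_l$ has real covariance $(R^2/d)\|c\|_2^2I$. Put
\[
\Psi(c)=R^{-2}\,\E\,h_{\mathcal S}\Big(\sum_lc_ly_l\Big).
\]
Then $\Psi(c)\le\|c\|_2$, and $\Psi=1$ on standard basis vectors. Fix $\epsilon'>0$. By Lindeberg's theorem, uniform integrability and the equality case of Theorem \ref{centered}, there is $\delta'\in(0,1)$, independent of $\ell$, such that
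\[
\|c\|_\infty\le\delta'\|c\|_2\quad\Longrightarrow\quad\Psi(c)\le(\alpha_d+\epsilon')\|c\|_2.
\]
Apply Lemma \ref{labelcover} with $\delta=\epsilon'\delta'$. Introduce a block variable $x_{v,y}\in\mathcal S$ for each $(v,y)\in\mathcal V\times\mathcal S^\ell$. Let $Bx$ be the orthogonal projection onto $\mathcal H$ of the array $\big(R^{-2}\E_y[y_l^\dag x_{v,y}]\big)_{v,l}$. The map $B$ is $\mathbb K$-linear and can be computed in polynomial time to any required precision. The objective is $\|Bx\|^2$, and
\[
\max_x\|Bx\|=\max_{a\in\mathcal H,\ \|a\|=1}\E_v\Psi(a_v).
\]
In case (a) this is at least $1$. In case (b), consider first the indices with $\|a_v\|_2<\epsilon'$, those with $\|a_v\|_2>1/\delta$, and the exceptional indices in (b). Each of these three classes contributes at most $\epsilon'$. Every other index has $\|a_v\|_\infty\le\delta'\|a_v\|_2$. So the maximum is at most $\alpha_d+4\epsilon'$. Squaring and taking $\epsilon'$ small proves the theorem.
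\qed
\end{proof}

\subsection{Comparison with earlier relaxations and ratios}

Theorems \ref{main} and \ref{hard} give the following thresholds.

\begin{corollary}
The $k$-label problem has approximation threshold $\rho_{k-1}$ for each $k\ge4$. Problem \eqref{CQP} with $Q_0\succeq0$, group size $q\ge2$, and the feasible configurations of each group given as a list, has approximation threshold $\rho_{2q}$. That is, every smaller ratio is achieved in randomized polynomial time, and every larger constant ratio is NP-hard.
\end{corollary}

Table \ref{tab} lists the first values. As $d\to\infty$, we have $\rho_d\sim(2\log d)/d$.

\begin{table}[h]
\centering
\caption{Values of $\rho_d$, rounded to four decimals.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
Real dimension $d$&3&4&5&6&7&8\\
Labels $k$&4&5&6&7&8&9\\
Group size $q$&--&2&--&3&--&4\\
\midrule
$\rho_d$&0.4709&0.4227&0.3854&0.3555&0.3309&0.3101\\
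\bottomrule
\end{tabular}
\end{table}

The classical complex relaxation, which drops the phase constraints, has no positive ratio on this class. For example, maximize $|x_1-x_2|^2$ subject to $|x_1|=|x_2|=1$ and $\arg(x_1x_2^\dag)=0$. The optimum is $0$ and the relaxed value is $4$. So local convexification, the idea behind \cite{Xu}, raises the ratio from zero to the best possible value when it is applied to whole groups. Relaxation \eqref{BSDP} implies the pairwise hull constraints of \cite{Xu} within each group. It also uses the means and the unconjugated products $x_ix_j$, and we do not claim the ratio $\rho_{2q}$ for the smaller relaxations of \cite{Xu}. Unless P$=$NP, no further polynomial-time strengthening improves on $\rho_{2q}$.

Expected Gaussian maxima have appeared before in rounding bounds, notably for Max-$k$-Cut \cite{FJ}. The value $\rho_2=27/(16\pi)$ is the ratio of \cite{Zhang,So} for cube roots of unity, and it is the Unique Games threshold for centered three-way kernel clustering with identity hypothesis matrix \cite{KN}. For Kronecker product objectives, \cite{KN} obtains ratios bounded away from zero as $k$ grows. Theorem \ref{hard} shows that this is impossible for a general $Q\succeq0$. To our knowledge, the exact threshold for general $Q\succeq0$ and arbitrary blocks was not previously known for any $d\ge3$.

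\section{Conclusions}

For convex quadratic maximization over arbitrary compact blocks of dimension $d\ge3$, exact convexification of each block gives the ratio $\rho_d$, and no polynomial-time method guarantees more unless P$=$NP. The reason is geometric: among all sets, in all positions, the regular simplex has the least mean width relative to the covariance it can carry.

Two questions are suggested by the proof. First, the hard instances of \eqref{CQP} use the reference variable. If every block is invariant under a common phase rotation, a better ratio should be possible, and it would be interesting to determine it. Second, constraints that link different blocks, such as a total power budget, lie outside our analysis. It is natural to ask which of them can be added without loss.

\end{document}
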